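# Trusting a Noisy Verifier: How Much Memory Does It Take?

Claude

*Autonomous unpublished manuscript*

An agent with a fallible verifier may discover an error long after making it, and it can then return only to a state it has kept. We determine what this costs in the *Language Model Agent Machine* (LAM) of Zhao et al. [1]. The task is an $n$-step chain with independently noisy transitions and segment checks, run with $C$ context blocks, $S$ persistent blocks and $Q$ transfers. **Capacity:** for every nondecreasing concave price of verification, the optimal cost per step is given by the best upper Riemann sum of an explicit integral with $C+S-1$ rectangles. The law holds against all adaptive harnesses and gives the leading constant whenever the cost is superlinear. **Traffic:** at a flat verifier price, the optimum is $\Theta\big(n(1+\log^{(C+S-1)}n+\log^{(C-1)}(n/Q))\big)$, where $\log^{(j)}$ is the $j$-fold logarithm. Each block removes one logarithm, and $\log^* n-O(1)$ blocks are necessary and sufficient for linear cost. **Saturation:** with unlimited memory, linear cost is possible exactly when the price $P(k)$ of evidence about a $k$-step segment satisfies $\sum_k P(k)/k^2<\infty$. For every such concave price, $O(\log\log n)$ blocks come within a constant factor of unlimited memory, and some prices need that many.

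## 1. Introduction

The LAM charges a harness for model calls, verifier calls, stored blocks and transfers [1]. Its known memory tradeoffs concern error-free computation, and its reliability policies hold two or three blocks. With a perfect verifier there is little reason to hold more, since an accepted state is correct and older states can be discarded.

With a noisy verifier, every eviction carries a risk. An error that is still hidden must be repaired from the nearest surviving state before it. The harness can protect itself by checking more or by storing more. We ask for the exchange rate: *how much verification does one block of memory replace?*

We answer this on the hidden tree of [1, Theorem 4], equipped with a noisy version of the segment verifier of [1, Remark 9].

- **One block buys one scale of verification (Section 4).** Up to lower-order terms, optimizing over all harnesses reduces to choosing $C+S-2$ checkpoint spacings. Nested rollback on a single stack attains the optimum (Theorem 1).
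- **At a flat price, each block removes a logarithm (Section 5).** Two blocks cost $\Theta(n\log n)$ and three cost $\Theta(n\log\log n)$. Persistent blocks replace context blocks only at spacings of at least about $n/Q$ (Theorem 2).
- **The value of memory saturates (Section 6).** A convergence test decides whether any amount of memory gives linear cost, and $\Theta(\log\log n)$ blocks is the worst-case point of saturation (Theorem 3).

**What the lower bound adds.** Layered rollback is an old idea. The main work here is to show that nothing improves on it to leading order, even though a harness may stagger checkpoints, rebuild old states, follow several branches or share one check among several scales. We show that the evidence gathered about a step must average at least about the logarithm of its current rollback distance. We then price that evidence in a way that no overlap of checks can undercut. Table 1 lists some consequences.

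**Table 1. Optimal cost per step at fixed failure probability.** Transfers are unrestricted unless stated.

| Price $P(k)$ | Resources | Cost per step |
|---|---|---|
| constant | $C=2,\ S=0$ | $\Theta(\log n)$ |
| constant | $C=2,\ S=1$ | $\Theta(\log\log n)$ |
| constant | $C+S=m$ | $\Theta(1+\log^{(m-1)}n)$ |
| constant | $S=\infty$, $Q$ transfers | $\Theta(1+\log^{(C-1)}(n/Q))$ |
| $k/\log(e^2+k)$ | $C+S=m$ fixed | $\Theta((\log n)^{1/(m-1)})$ |
| $k/\log(e^2+k)$ | $S=\infty$ | $\Theta(\log\log n)$ |
| proportional to $k$ | any | $\Theta(\log n)$ |

## 2. Related Work

**Reliable agent execution.** Zhao et al. [1] prove a tight $n\log(n/\delta)$ order for stage-local sampling. They also compute the cost of unanimous local checks, and the best checkpoint interval under a perfect segment verifier. Stepwise voting [2] and majority checking [3] achieve cost $O(n\log n)$. Theorem 1 shows that this order is optimal among all two-block harnesses and determines the gain from every further block. Noisy interval checks have also been used to locate errors in a completed, stored trace [4], [5].

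**Backtracking and interactive coding.** The random walk of Feige, Raghavan, Peleg and Upfal [6] follows a path under independent noise at linear cost. It assumes that stepping back is always possible, which can be arranged by stacking the visited vertices [7]. Layered rewind-if-error schemes go back to Schulman [8]; see also [9]. Our policy is such a scheme, with Wald's sequential test [10] at each layer. Small-memory interactive codes retain $O(\log n)$ rewind points against adversarial noise [11], [12], [13]. We know of no earlier matching cost–memory tradeoff for independent noise. Persistent verifier errors [14] are a different problem, since repeating a check does not remove them.

**Checkpointing and iterated logarithms.** The resilience literature optimizes periodic patterns with several failure levels [15] or imperfect detectors [16]. Iterated logarithms appear in the tradeoff between rounds and samples for finding a best coin [17]. Assadi and Wang [18] use tower-spaced levels to solve the streaming coin problem with $O(\log^* n)$ stored coins, and our spacings in Section 5 have the same shape. They go on to reduce the memory to one coin, whereas Theorem 2 excludes such a reduction for chains. The change-of-measure step in our lower bound is standard in sequential analysis [19].

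## 3. Chains with a Noisy Segment Verifier

Logarithms are natural. Fix $\varepsilon,\eta\in(0,\frac12)$. Write $D(p)=(1-2p)\log\frac{1-p}{p}$ for the relative entropy between $\mathrm{Ber}(p)$ and $\mathrm{Ber}(1-p)$.

**Hidden tree.** Nodes are binary strings of length at most $n$, and one block holds one node. Each internal node $u$ has an independent uniform label $\theta_u\in\{0,1\}$ and successor $s(u)=u\theta_u$. The *true path* starts at the root $x_0$ and continues by $x_{i+1}=s(x_i)$.

**Calls.** Every call uses fresh independent noise.

- A *model call* on $u$ costs $1$. It returns $s(u)$ with probability $1-\varepsilon$ and the other child otherwise, together with a tag naming the child returned.
- A *verifier call* on $(u,v)$, where $v$ extends $u$ by $k\ge1$ bits, costs $V(k)>0$. The pair is *valid* if $v=s^k(u)$. The call returns the validity bit, flipped with probability $\eta_k\in[\eta,\frac12)$.

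**Machine model.** The context holds $C\ge2$ blocks and persistent memory holds $S\ge0$. Arguments of calls must be in the context, and a model call needs a free slot for its result. Copying within the context and evicting are free. Each movement of a block between context and memory is a *transfer*.

Initially the machine holds only $x_0$, in its context. As in [1], it obeys *value provenance*: every other block is a model output or a copy of a held block. The controller may be any randomized function of the entire history. It halts almost surely and outputs at most one block from its context. It *succeeds* if that block is $x_n$.

Let $\mathrm{OPT}$ be the infimum of the expected total call cost over machines that fail with probability at most $\delta$ and make at most $Q$ transfers in expectation. We allow $S=\infty$ and $Q=\infty$.

**Definition 1** (Price of evidence). We assume that $V(k)/D(\eta_k)=P(k)$ for a nondecreasing concave function $P:[0,\infty)\to[0,\infty)$. Put
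$$\rho(y)=\min\{1/D(\varepsilon),\ P(y)/y\}\quad(y\ge1),\qquad \rho(0)=\rho(1).$$

Thus $P(k)$ is the price of one nat of evidence about a $k$-step segment. It accounts for both the cost and the accuracy of long checks. The nonincreasing function $\rho$ is the corresponding price per step, with resampling as an alternative.

## 4. Capacity: One Block per Scale of Verification

**Scales.** For a finite set $K\subset[1,n]$, let $\lfloor y\rfloor_K$ be the largest element of $K$ that is at most $y$, or $0$ if there is none. List $K$ as $k_1<\dots<k_r$ and put $k_0=1$, $k_{r+1}=n/\delta$. Define
$$\Phi(K)=\sum_{j=0}^{r}\rho(k_j)\log\frac{k_{j+1}}{k_j}=\int_1^{n/\delta}\rho(\lfloor y\rfloor_K)\,\frac{dy}{y}.$$
This is an upper Riemann sum of $\rho$ on a logarithmic axis.

**Definition 2** (Admissible scales). The set $K$ is *admissible* if
$$|K|\le C+S-2\qquad\text{and}\qquad |K\cap[1,n/Q)|\le C-2.$$
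Let $\Phi^\star$ be the infimum of $\Phi(K)$ over admissible sets.

**Theorem 1** (Memory–reliability law). *There is a constant $c$, depending only on $\varepsilon$ and $\eta$, such that for all $n\ge2$, $e^{-n}\le\delta\le\frac12$, $C\ge2$, $S\ge0$ and $Q\ge3$,*
$$(1-\delta)\Phi^\star-c\log(2+\Phi^\star)\ \le\ \frac{\mathrm{OPT}}{n}\ \le\ (1-\delta)\Phi^\star+c\sqrt{1+\Phi^\star}.$$
*The lower bound holds for every memory interface, even if the verifier may be called on previously generated nodes that are no longer held. The upper bound uses a single stack and holds for every labelling.*

Success requires $n$ model calls, so $\mathrm{OPT}=\Theta(n(1+\Phi^\star))$ throughout. Whenever $\Phi^\star\to\infty$, we get $\mathrm{OPT}\sim(1-\delta)n\Phi^\star$. The factor $1-\delta$ appears because a machine may give up at the start with probability almost $\delta$.

*Proof idea.* For the upper bound, keep one checkpoint per scale. Check each $k_j$-step segment until its error probability is well below $k_j/k_{j+1}$. This costs about $\rho(k_j)\log(k_{j+1}/k_j)$ per step and makes rollback at the next scale rare (Appendix C).

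For the lower bound, freeze the machine as it first extends the true path to a new depth. Two slots are in use, so the distance it would have to roll back, viewed as a function of the age of the error, is a staircase with at most $C+S-2$ jumps. A step with rollback distance $R$ needs about $\log R$ nats of evidence on average, or else the runs in which it is wrong waste too many calls. Pricing evidence by age turns the staircase into a Riemann sum (Appendix B).

## 5. Traffic: Context versus Persistent Memory

Let $\log^{(j)}$ be the $j$-fold iterate of $y\mapsto\log\max\{1,y\}$, with $\log^{(\infty)}=0$. Let $\log^*y$ be the least $j$ with $\log^{(j)}y\le1$.

**Theorem 2** (Iterated-logarithm frontier). *Fix $\delta\in(0,\frac12]$ and $P(y)=p\,y^{1-\mu}$, where $p>0$ and $0<\mu\le1$. Put*
$$I=\max\Big\{\log^{(C+S-1)}(n^\mu),\ \log^{(C-1)}\big((n/Q)^\mu\big)\Big\}.$$
*Then, uniformly over the $n,C,S,Q$ of Theorem 1,*
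$$\frac{\mathrm{OPT}}{n}=(1-\delta)\,\frac{\rho(1)}{\mu}\,I\ \pm\ O\big(\sqrt{1+I}\big).$$
*In particular, $\mathrm{OPT}=O(n)$ if and only if $C+S\ge\log^*n-O(1)$ and $C\ge\log^*(n/Q)-O(1)$.*

The flat price of [1, Theorem 6] is the case $\mu=1$. With a perfect verifier, two blocks give linear cost [1, Theorem 22]. With any fixed positive error rate, no constant number of blocks does.

The second term of $I$ distinguishes the two kinds of memory. With $Q=\sqrt n$ and $C=2$, unlimited persistent memory still leaves cost $\Theta(n\log n)$. A third context slot gives $\Theta(n\log\log n)$ with no persistent memory at all.

*Proof idea.* If $\Phi(K)$ is small, each spacing can be at most about exponential in the previous one. A tower of spacings is nearly optimal (Appendix D).

## 6. Saturation: What Unlimited Memory Buys

**Theorem 3** (Limits of memory). *Let $n\ge3$ and assume the hypotheses of Theorem 1.*

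1. *If $S=Q=\infty$, then $\Phi^\star=\int_1^n\rho(y)\frac{dy}{y}+\rho(n)\log\frac1\delta$. For fixed $P$ and $\delta$, the cost is $O(n)$ if and only if $\sum_{k\ge1}P(k)/k^2<\infty$.*
2. *For every $P,\delta,C,Q$, the value of $\Phi^\star$ at $S=\lceil\log_2\log n\rceil+1$ is at most $\rho(1)$ plus twice its value at $S=\infty$.*
3. *For $P(y)=y/\log(e^2+y)$, fixed $\delta$, $Q=\infty$ and $m=C+S<\infty$,*
$$\mathrm{OPT}=\Theta\Big(n\,(m-1)\big[(1+\log n)^{1/(m-1)}-1\big]\Big).$$
*This is within a constant factor of the unlimited-memory cost only if $m=\Omega(\log\log n)$.*

By part 1, a price with any fixed proportional component forces cost $\Theta(n\log n)$, however much is stored.

Theorem 1 also covers the absence of a verifier. For $P(y)=y/D(\varepsilon)$, the function $\rho$ is constant and our policy makes no verifier call. For fixed $\varepsilon$, the verifier-free optimum is therefore $(1-\delta+o(1))\,n\log(n/\delta)/D(\varepsilon)$. This supplies the leading constant in [1, Theorem 4] and removes its stage-local restriction.

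## 7. Conclusion

Under noisy verification, each stored block lets a harness postpone part of its checking to a longer segment, where evidence is cheaper per step. One optimization over spacings describes the resulting tradeoff among cost, context, storage, traffic and failure probability.

The law assumes value provenance, a concave price and independent symmetric noise. Repeated verdicts of real models can be strongly correlated [5], and we make no claim for that regime. When $\Phi^\star$ is bounded, we determine the order of the cost but not its constant.

## A. Moving the scales

**Lemma 4** (Rescaling). *Let $L\subset[1,n]$ be finite and $Z,\sigma\ge1$. Suppose $g(0)=0$ and $1\le g(k)\le\min\{n,Zk^\sigma\}$ for $k\in L$. Then*
$$\Phi(g(L))\le\rho(1)\log Z+\sigma\int_1^{n/\delta}\rho\big(g(\lfloor y\rfloor_L)\big)\frac{dy}{y}.$$
*If also $g(k)\ge k$ on $L$, then the integral is at most $\Phi(L)$, and $g(L)$ is admissible whenever $L$ is.*

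*Proof.* Write $\Phi(g(L))$ as an integral over $w$. The range $w\le Z$ contributes at most $\rho(1)\log Z$. On the rest, substitute $w=Zy^\sigma$. Then $1\le y\le n/\delta$ and $dw/w=\sigma\,dy/y$. Since $g(\lfloor y\rfloor_L)\le w$, we have $\lfloor w\rfloor_{g(L)}\ge g(\lfloor y\rfloor_L)$, and $\rho$ is nonincreasing. The last assertions follow from monotonicity of $\rho$ and Definition 2. □

## B. Proof of Theorem 1: lower bound

Fix a machine meeting the constraints, with finite expected cost. Number its calls $1,\dots,H$, and let $N$ be the number of model calls. There are finitely many call prices, all positive, so $\mathbb EH<\infty$.

Let $\tau(v)$ be the index of the first model call returning $v$, or $\infty$ if there is none. We call $v$ *generated* if $\tau(v)<\infty$. Put $\tau_f=\tau(x_f)$ for $1\le f\le n$, and $\tau_f=\infty$ for $f>n$.

For $0\le i<n$, let $\theta^{(i)}$ be $\theta$ with the label at $x_i$ flipped. The flip does not move $x_i$. Hence $\theta\mapsto\theta^{(i)}$ is an involution and preserves the uniform law. For $f>i$, let $y_{i,f}$ be the depth-$f$ node on the true path of $\theta^{(i)}$. It lies in the subtree $B_i$ rooted at the sibling of $x_{i+1}$. The subtrees $B_i$ are pairwise disjoint.

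### B.1. Rollback distances

Let $v$ be generated and let $u$ be its parent. For a block $z$ held in context or memory just before call $\tau(v)$, define its *lag* as $|u|-|z\wedge u|$, where $z\wedge u$ is the longest common prefix. Let $L(v)\subseteq\{1,\dots,|u|\}$ be the set of positive lags. At that moment one context slot is free and one holds $u$. Thus the context contributes at most $C-2$ positive lags, and $|L(v)|\le C+S-2$.

For an integer $a\in[1,n]$, put
$$R(v,a)=\min\big(\{k\in L(v):k\ge a\}\cup\{n/\delta\}\big).$$

**Lemma 5** (Every rollback is paid for). *For each $a$, every run satisfies*
$$\sum_{i=0}^{n-a-1}\mathbf 1\{y_{i,i+a+1}\text{ is generated}\}\,R(y_{i,i+a+1},a)\ \le\ N+\frac n\delta\,\mathbf 1\{\text{failure}\}.$$

*Proof.* Write $v_i=y_{i,i+a+1}$ and consider only the $i$ for which $v_i$ is generated. The parent of $v_i$ has depth $i+a$ and lies in $B_i$. So a held block has lag at least $a$ exactly when it lies outside $B_i$.

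Suppose $R(v_i,a)=n/\delta$. Then every block held at call $\tau(v_i)$ lies in $B_i$. By provenance, so does every later block. The run therefore fails and generates no other $v_{i'}$ afterwards. At most one index is of this kind.

For every other index, write $R(v_i,a)=a+(i-p_i)$ with $0\le p_i\le i$. Generating $v_i$ takes at least $a$ model calls that return nodes of $B_i$. So the terms $a$ sum to at most the number of model calls returning nodes off the true path.

It remains to show, for each $d\ge1$, that the number of these indices with $p_i<d\le i$ is at most the number of calls returning $x_d$. Order such indices by $\tau(v_i)$. The node $x_d$ is returned before the first of them, since it is a prefix of $v_i$.

Let $i,i'$ be consecutive in this order. By the definition of $p_i$, every block held at call $\tau(v_i)$ that has prefix $x_d$ lies in $B_i$. The node $v_{i'}$ is derived by later model calls from some block $z$ held at that moment. Since $v_{i'}\notin B_i$, we have $z\notin B_i$, so $x_d$ is not a prefix of $z$. Both $z$ and $x_d$ are prefixes of $v_{i'}$, so $z$ is a proper prefix of $x_d$. Hence $x_d$ is returned between calls $\tau(v_i)$ and $\tau(v_{i'})$.

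Summing over $d$ bounds $\sum_i(i-p_i)$ by the number of model calls returning nodes on the true path. □

### B.2. The evidence required

Let $\Lambda_i(t)$ be the log-likelihood ratio of $\theta$ against $\theta^{(i)}$ for the results of the first $t$ calls. Its increments are bounded. For a stopping time $T$ and a nonnegative $Y$ determined by the random tape and the first $T$ results,
$$\mathbb E_\theta\big[Ye^{-\Lambda_i(T)};\,T<\infty\big]=\mathbb E_{\theta^{(i)}}\big[Y;\,T<\infty\big].\tag{1}$$
Define
$$T_{i,a}=\min\{\tau_{i+a+1},H\},\qquad E(a)=\sum_{i=0}^{n-1}\mathbb E\,\Lambda_i(T_{i,a}).$$
An expectation without a subscript also averages over $\theta$.

**Lemma 6** (Evidence dominates the logarithm of the rollback distance). *For each $a$,*
$$E(a)\ \ge\ \mathbb E\Big[\mathbf 1\{\text{success}\}\sum_{f=1}^n\log R(x_f,a)\Big]-n\log\Big(3+\frac{\mathbb EN}{n}\Big).$$

*Proof.* We define an event $A_i$ and a variable $Y_i\ge1$ for each $i$.

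- For $i<n-a$, let $A_i=\{\tau_{i+a+1}<\infty\}$ and put $Y_i=R(x_{i+a+1},a)$ on $A_i$.
- For the remaining $a$ indices, let $A_i$ be the success event and put $Y_i=n/\delta$ on $A_i$.

Off $A_i$, put $Y_i=1$. Let $U_i=Y_ie^{-\Lambda_i(T_{i,a})}$.

For a fixed node $v$, both $\tau(v)$ and $R(v,a)$ are functions of the run alone. Apply (1), average over $\theta$, and use the involution. For $i<n-a$ this gives
$$\mathbb E[U_i;A_i]=\mathbb E\big[R(y_{i,i+a+1},a);\ y_{i,i+a+1}\text{ is generated}\big].$$
By Lemma 5, these terms sum to at most $\mathbb EN+n$. For $i\ge n-a$, the same argument gives
$$\mathbb E[U_i;A_i]=\frac n\delta\,\Pr[\text{the output is }y_{i,n}].$$
The leaves $y_{i,n}$ are distinct and wrong, so these terms sum to at most $n$. Finally, $\mathbb E[U_i;A_i^c]\le1$ by (1).

Thus $\sum_i\mathbb EU_i\le\mathbb EN+3n$. Jensen's inequality, over the run and a uniform index $i$, yields
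$$\sum_i\mathbb E\log Y_i-E(a)\le n\log(3+\mathbb EN/n).$$
On a successful run every $A_i$ occurs. Since $R(x_f,a)=n/\delta$ for $f\le a$, such a run has $\sum_i\log Y_i=\sum_{f=1}^n\log R(x_f,a)$. On other runs $\sum_i\log Y_i\ge0$. □

### B.3. The evidence affordable

Fix $0<\kappa\le\frac14$ and put
$$Z=\frac{2}{\kappa^2},\qquad g(k)=\min\{n,Zk^{1+\kappa}\},\qquad \psi(a)=\rho(g(a-1))-\frac{\rho(1)}{n}\quad(1\le a\le n).$$
The function $W(y)=\min\{y/D(\varepsilon),P(y)\}$ is nonnegative, nondecreasing and concave. It equals $y\rho(y)$ for $y\ge1$. In particular $\rho(n)\ge\rho(1)/n$, so $\psi$ is nonnegative and nonincreasing. Set $\psi(n+1)=0$ and $\Delta_a=\psi(a)-\psi(a+1)\ge0$.

**Lemma 7** (Pricing evidence by age). $\displaystyle\sum_{a=1}^n\Delta_aE(a)\le(1+\kappa)\,\mathbb E[\mathrm{Cost}]$.

*Proof.* We first show that
$$\sum_{a=1}^k\psi(a)\le(1+\kappa)W(k)\qquad(1\le k\le n).\tag{2}$$
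Take a supporting line $W(y)\le\alpha+\beta y$ with equality at $y=k$. Here $\alpha,\beta\ge0$, and $\rho(y)\le\beta+\alpha/y$ for $y\ge1$. Also,
$$\sum_{a=1}^{k-1}\frac1{g(a)}\le\frac kn+\frac{1+1/\kappa}{Z}\le\frac kn+\kappa.$$
Therefore
$$\begin{aligned}\sum_{a=1}^k\psi(a)&=\Big(1-\frac kn\Big)\rho(1)+\sum_{a=1}^{k-1}\rho(g(a))\\&\le\Big(1-\frac kn\Big)(\alpha+\beta)+(k-1)\beta+\alpha\Big(\frac kn+\kappa\Big)\\&\le(1+\kappa)\alpha+k\beta,\end{aligned}$$
which gives (2).

Let $d_{i,t}\ge0$ be the mean increment of $\Lambda_i$ at call $t$, conditional on $\theta$ and the history before that call. Let $F_t$ be the greatest depth reached on the true path before call $t$, and put $a_{i,t}=\max\{1,F_t-i\}$. For $t\le H$, we have $t\le T_{i,a}$ exactly when $a\ge a_{i,t}$. Bounded increments and $\mathbb EH<\infty$ justify taking expectations term by term, so
$$\sum_a\Delta_aE(a)=\mathbb E\sum_{t=1}^H\sum_{i=0}^{n-1}\psi(a_{i,t})\,d_{i,t}.$$
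We bound the inner sum by $1+\kappa$ times the cost of call $t$.

*Model calls.* A model call has $d_{i,t}\neq0$ only if its argument is $x_i$. It contributes at most $\rho(1)D(\varepsilon)\le1$.

*Verifier calls ending on the true path.* Let the pair be $(x_j,x_{j+k})$. Then $d_{i,t}=D(\eta_k)$ for $j\le i<j+k$, and $d_{i,t}=0$ otherwise. Since $j+k\le F_t$, these $k$ indices have distinct ages $a_{i,t}=F_t-i$. By monotonicity of $\psi$ and (2), the contribution is at most $(1+\kappa)W(k)D(\eta_k)\le(1+\kappa)V(k)$.

*Other verifier calls.* If the segment starts off the true path, no flip affects it. Otherwise it leaves the true path at a unique $x_i$, and it stays invalid unless that label is flipped. Its contribution is at most $\psi(1)D(\eta_k)\le P(k)D(\eta_k)=V(k)$. □

### B.4. Completing the lower bound

Fix a successful run and a depth $f$, and write $L=L(x_f)$. For $1\le y<n/\delta$, we have $R(x_f,a)>y$ exactly when $a>\lfloor y\rfloor_L$. Hence
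$$\sum_a\Delta_a\log R(x_f,a)=\int_1^{n/\delta}\psi(\lfloor y\rfloor_L+1)\frac{dy}y\ \ge\ J_f-2\rho(1),\tag{3}$$
where
$$J_f=\int_1^{n/\delta}\rho\big(g(\lfloor y\rfloor_L)\big)\frac{dy}y\ \ge0.$$
The inequality in (3) uses $\log(n/\delta)\le2n$.

Put $\ell=\kappa n/Q$. Call $f$ *exceptional* if some block in persistent memory has lag in $[1,\ell)$ at call $\tau_f$. At that call, a block $z$ has lag $f-1-|z\wedge x_n|$, because $x_f$ has not yet been generated. So each block written to memory makes at most $\ell$ depths exceptional. The expected number of exceptional depths is thus at most $\kappa n$. When $Q=\infty$ there are none.

If $f$ is not exceptional, at most $C-2$ elements of $L$ lie below $\ell$. Every $k\in L$ with $k\ge\ell$ has $g(k)\ge\min\{n,k/\kappa\}\ge n/Q$. So $g(L)$ is admissible, and Lemma 4 gives
$$J_f\ge\frac{\Phi^\star-\rho(1)\log Z}{1+\kappa}.$$

Let $B=\mathbb E[\mathrm{Cost}]/n$. Combine this bound with (3) and Lemmas 6 and 7, using $\sum_a\Delta_a\le\rho(1)$ and $\mathbb EN\le nB$:
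$$(1+\kappa)B\ \ge\ (1-\delta-\kappa)\,\frac{\Phi^\star-\rho(1)\log Z}{1+\kappa}-2\rho(1)-\rho(1)\log(3+B).$$
If $B\ge\Phi^\star$ there is nothing to prove. Otherwise take $\kappa=1/(4+\Phi^\star)$. Since $(1-\delta-\kappa)/(1+\kappa)^2\ge1-\delta-3\kappa$ and $\rho(1)\le1/D(\varepsilon)$, we obtain $B\ge(1-\delta)\Phi^\star-O(\log(2+\Phi^\star))$.

The argument used no property of the memory interface. It required of each verifier argument only that it be the root or an already generated node. □

## C. Proof of Theorem 1: upper bound

Implied constants in this appendix depend only on $\varepsilon$ and $\eta$. All estimates hold for each fixed labelling.

**Sequential test.** Suppose independent reports of a bit are each flipped with probability $q<\frac12$, and put $\lambda=\log\frac{1-q}{q}$. The procedure $\mathrm{Test}(h,h')$ adds $\lambda$ for each positive report and subtracts $\lambda$ for each negative one. It accepts when the sum is at least $h$ and rejects when it is at most $-h'$. We use Wald's bounds [10]:

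- If the bit is $1$, the test rejects with probability at most $e^{-h'}$ and takes at most $(h+\lambda)/D(q)$ reports in expectation.
- If the bit is $0$, it accepts with probability at most $e^{-h}$ and takes at most $(h'+\lambda)/D(q)$ reports in expectation.

The error bounds follow from the likelihood-ratio martingale. The time bounds follow from Wald's identity, since the drift has magnitude $D(q)$ and the overshoot is at most $\lambda$. In all our uses $\lambda=O(1)$.

**Choosing the levels.** Put $b=32\lceil e^{\sqrt{\Phi^\star}}\rceil$, and take an admissible $K$ with $\Phi(K)\le\Phi^\star+1$. For $k\in K$, let $g(k)$ be the least power of $b$ that is at least $bk$, provided this power is at most $n/b$. Otherwise let $g(k)=n$. Then $\min\{n,bk\}\le g(k)\le b^3k$.

Delete from $g(K)$ every scale $k$ with $\rho(k)=\rho(1)$, which does not change $\Phi$. Call the result $K'=\{k_1<\dots<k_r\}$, and put $k_0=1$, $k_{r+1}=n/\delta$. By Lemma 4,
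$$\Phi(K')\le\Phi^\star+O(\log b).\tag{4}$$
The construction also gives:

- $\rho(k_j)=P(k_j)/k_j$ for $1\le j\le r$;
- $k_{j+1}\ge bk_j$ for $1\le j<r$;
- $r\le C+S-2$, and $k_j\ge\min\{n,bn/Q\}$ for $C-1\le j\le r$.

For $0\le j\le r$, cut the depth range $[0,n]$ at the multiples of $k_j$ to obtain the *level-$j$ segments*. These partitions are nested. There are at most $(1+1/b)n/k_j$ segments at level $j$. For $j\ge1$, each contains at most $2k_j/k_{j-1}$ segments of level $j-1$.

**The policy.** Put
$$\alpha_j=\frac{2^{-j}}{b},\qquad q_j=\frac{\alpha_{j+1}k_j}{2k_{j+1}},\qquad h_0=\log\frac2{q_0}=\log(8bk_1).$$
The procedure $\mathrm{Run}_j$ takes a block $u$ at the start of a level-$j$ segment and replaces it by a block $v$ at the end. We show by induction that, for every $u$, the pair $(u,v)$ is invalid with probability at most $q_j$.

*Level 0, when $\rho(1)=1/D(\varepsilon)$.* Call the model repeatedly on $u$, evicting each result, and apply $\mathrm{Test}(h_0,h_0)$ to the tags to estimate $\theta_u$. Then call the model until the chosen child appears. The error probability is at most $q_0$. The expected cost is at most $(h_0+\lambda)/D(\varepsilon)+1/\varepsilon$.

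*Level 0, otherwise.* Now $\rho(1)=P(1)$. Draw a child $v$, apply $\mathrm{Test}(h_0,\log b)$ to verifier calls on $(u,v)$, and repeat until acceptance. An attempt is valid and accepted with probability at least $(1-\varepsilon)(1-1/b)$. It is invalid and accepted with probability at most $\varepsilon e^{-h_0}$. So the error probability is at most $2e^{-h_0}=q_0$. An attempt costs at most $1+P(1)\big((1-\varepsilon)h_0+\log b+\lambda\big)$ in expectation.

In both cases, $\mathrm{Run}_0$ uses two slots and has expected cost at most
$$(1-1/b)^{-1}\rho(1)\log k_1+O(\log b).\tag{5}$$

*Level $j\ge1$.* An attempt saves $u$ as a checkpoint and applies $\mathrm{Run}_{j-1}$ to the subsegments in order, obtaining a candidate $v$. It then applies
$$\mathrm{Test}\big(\log(8k_{j+1}/k_j),\ \log(1/\alpha_j)\big)$$
to verifier calls on $(u,v)$. On acceptance the procedure returns $v$. On rejection it makes a new attempt from $u$.

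By induction and a union bound, the candidate is invalid with probability at most $(2k_j/k_{j-1})q_{j-1}=\alpha_j$. Attempts are independent and identically distributed, and each is accepted with probability at least $1-2\alpha_j\ge\frac12$. So the returned pair is invalid with probability at most
$$2\alpha_j\cdot\frac{k_j}{8k_{j+1}}=q_j.$$

The machine applies $\mathrm{Run}_r$ to the level-$r$ segments in order and outputs the last block. It fails with probability at most $(2n/k_r)q_r=\alpha_{r+1}\delta\le\delta/b$.

**Cost.** An invocation of $\mathrm{Run}_j$, $j\ge1$, makes at most $(1-2\alpha_j)^{-1}$ attempts in expectation, and each attempt invokes each subsegment once. Over the whole run, the expected number of attempts on any one segment of level $j\ge1$ is therefore at most
$$\prod_{l\ge1}(1-2\alpha_l)^{-1}\le(1-2/b)^{-1}=:G.$$
The same bound holds for the invocations of $\mathrm{Run}_0$ at any one depth.

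Since $P$ is nondecreasing and $\alpha_j\log(1/\alpha_j)\le1$, the test in one level-$j$ attempt has expected cost at most $P(k_j)\big(\log(k_{j+1}/k_j)+O(1)\big)$. All level-$j$ tests together thus cost at most
$$G(1+1/b)\,n\,\rho(k_j)\big(\log(k_{j+1}/k_j)+O(1)\big).$$
The spacing of the levels gives $\sum_{j=1}^r\rho(k_j)\le\rho(1)+\Phi(K')/\log b$. Adding (5), the expected cost per step is at most
$$\big(1+O(1/\log b)\big)\Phi(K')+O(\log b).$$
By (4) and $\log b=\Theta(\sqrt{1+\Phi^\star})$, this is $\Phi^\star+O(\sqrt{1+\Phi^\star})$.

Finally, let the machine halt at the start with probability $\delta-\delta/b$. Its failure probability is then at most $\delta$. Since $\Phi^\star/b=O(1)$, its cost per step is at most $(1-\delta)\Phi^\star+O(\sqrt{1+\Phi^\star})$.

**Capacity and traffic.** Reserve two working slots, and one context slot for the checkpoint of each level $1\le j\le C-2$. The remaining levels, at most $S$ in number, keep their checkpoints on a stack. Such a level pushes a copy of $u$ when an attempt begins, and pops it into the free working slot for the test. Each attempt therefore makes two transfers.

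Apart from possibly $k_r=n$, these levels have distinct powers of $b$ as scales, each at least $bn/Q$. For $b\ge32$ and $Q\ge3$, the expected number of transfers is at most
$$2G\Big(1+\Big(1+\frac1b\Big)\frac{Q}{b-1}\Big)\le\frac{32}{15}\Big(1+\frac Q{30}\Big)\le Q.\qquad\square$$

**Remark 1** (Other chains). When $P(1)<1/D(\varepsilon)$, the policy does not use the tree structure. It has the same guarantees on any chain whose model returns the intended successor with probability $1-\varepsilon$ at every state and whose verifier behaves as in Section 3.

## D. Evaluating the Riemann sum

### D.1. Proof of Theorem 2

By Theorem 1, it suffices to show that $\Phi^\star=\rho(1)I/\mu\pm O(\log(2+I))$. For $y\ge1$ we have $\rho(1)y^{-\mu}\le\rho(y)\le py^{-\mu}$. Write $\exp^{(j)}$ for the $j$-fold exponential.

*Lower bound.* Let $K$ be admissible, and extend its list by $k_j=n/\delta$ for $j>|K|$. Put $z_j=\mu\log k_j$ and $\beta=\mu\Phi(K)/\rho(1)$. Each summand of $\Phi(K)$ is at most $\Phi(K)$, so
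$$z_1\le\beta,\qquad z_{j+1}\le z_j+\beta e^{z_j}\le(1+\beta)e^{z_j}.$$
Let $w=\log(2+2\beta)$. Then $1+\beta+w\le e^w$, and hence $z_{j+1}+w\le e^{z_j+w}$. By induction, $k_j^\mu\le\exp^{(j)}(\beta+w)$.

Admissibility gives $k_{C-1}\ge n/Q$ and, for finite $S$, $k_{C+S-1}\ge n$. Thus $I\le\beta+\log(2+2\beta)$, which implies $\beta\ge I-\log(2+2I)$.

*Upper bound.* Put $z_j=\exp^{(j-1)}(I)+j$ and $k_j=e^{z_j/\mu}$. Then $k_j^\mu\ge\exp^{(j)}(I)$. So $k_{C-1}\ge n/Q$ and, for finite $S$, $k_{C+S-1}\ge n$. The set
$$K=\{k_j:1\le j\le C+S-2,\ k_j\le n\}$$
is therefore admissible. Splitting the integral at $n$ gives
$$\Phi(K)\le\frac{\rho(1)}\mu(I+1)+\frac p\mu\sum_{j\ge1}e^{-z_j}z_{j+1}+\rho(1)\log\frac1\delta.$$
The series is $O(1)$, because $e^{-z_j}z_{j+1}\le(j+2)e^{-j}$.

The last assertion of the theorem follows because $\log^{(j)}(y^\mu)=O(1)$ exactly when $j\ge\log^*y-O(1)$. □

### D.2. Proof of Theorem 3

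*Part 1.* We always have $\lfloor y\rfloor_K\le\min\{y,n\}$, so the stated expression is a lower bound on $\Phi(K)$. Finer and finer partitions containing $n$ approach it.

If $P(y)/y\to0$, then $\rho(y)=P(y)/y$ for large $y$, and the integral converges exactly when the series does. Otherwise $P(y)/y$ decreases to a positive limit, and both diverge.

*Part 2.* Round $k$ up to the least number $e^{2^j}\ge k$ with integer $j\ge0$, and let $g(k)$ be the minimum of this number and $n$. Then $k\le g(k)\le ek^2$, and $g$ takes at most $\lceil\log_2\log n\rceil+1$ values on $[1,n]$. Apply Lemma 4 with $Z=e$ and $\sigma=2$.

*Part 3.* Differentiation shows that $P$ is nondecreasing and concave, since $\log(e^2+y)\ge2$. Moreover $\rho(y)=\Theta(1/(1+\log y))$. The range $[n,n/\delta]$ contributes $O(1)$ to $\Phi(K)$.

Pad the list of scales with copies of $n$, and put $t_j=1+\log k_j$, so that $t_0=1$ and $t_{m-1}=1+\log n$. The range $[1,n]$ contributes
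$$\Theta\Big(\sum_{j=0}^{m-2}\Big(\frac{t_{j+1}}{t_j}-1\Big)\Big).$$
By the arithmetic–geometric mean inequality, the sum is smallest when its ratios are equal. With $A=\log(1+\log n)$, the minimum is $(m-1)(e^{A/(m-1)}-1)$. This is at least $A$, tends to $A$ as $m\to\infty$, and is $O(A)$ only if $m=\Omega(A)$. Theorem 1 completes the proof. □
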